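# Can the data be recovered from the cross-validation loss? Reconstruction in ridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression is commonly tuned by leave-one-out cross-validation, and the resulting loss curve may be reported even when the data are not. The curve is known to be unaffected by rotating the covariates, but what else does it forget? We show that it forgets almost nothing. For every design without ties among its leave-one-out eigenvalues, and for almost every response vector, the curve determines all covariates and responses, up to a rotation and the order and signs of the data points. For integer data with logarithmically many random low-order bits, we recover the data in polynomial time. For almost all integer responses, the location and value of a single local optimum already suffice. These results require high numerical precision, and we prove that polynomially many digits are necessary.

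## 1 Introduction

The leave-one-out cross-validation (LOOCV) loss $\mathcal L(\lambda)$ of ridge regression summarizes $N$ data points by one function of one variable. Stephenson, Frangella, Udell and Broderick [2021] asked which aspects of the data affect the quasiconvexity of this function. They found three that do not. The right singular vectors of the covariate matrix leave $\mathcal L$ unchanged, while the norm of the responses and the scale of the singular values only rescale its axes. Is their list complete? One might expect many more invariances, since $\mathcal L$ adds up the errors of all the data points and typically looks like a featureless valley. Indeed, its close relative, generalized cross-validation, is invariant under every rotation of the $N$ observations [Golub et al., 1979].

The answer also tells us what a published score can disclose. Whitehill [2018] and Aggarwal et al. [2021] recover test labels from log-loss scores, the latter by number-theoretic methods. They recover no covariates, and the attacker chooses the predictions to be scored. Balle et al. [2022] recover one training point from a fitted ridge model when all the other points are known. Shen et al. [2026] study when the parameters of a neural network identify its training set, and Papernot and Steinke [2022] show that tuned hyperparameters can reveal the presence of outliers. The rational dependence of ridge validation losses on $\lambda$ has been used to analyze tuning when the data are given [Balcan et al., 2022; Sharma, 2026]. We know of no earlier result that recovers covariates from validation scores alone.

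Our first contribution is to show that $\mathcal L$ determines the dataset up to its evident symmetries (Theorem 1). The observer sees no fitted model and knows only the dimensions of the data. Our second contribution is a polynomial-time reconstruction algorithm (Theorem 2). Our third is to show that, for typical integer data, the selected penalty and its loss determine the whole curve, and hence the dataset (Theorem 3). Finally, we find the necessary number of evaluations of $\mathcal L$ to within one, and we bound the necessary precision from below.

## 2 Setup and notation

A dataset consists of a matrix $X\in\mathbb R^{N\times D}$ with rows $x_n$ and a vector $Y\in\mathbb R^N$ with entries $y_n$. We take $N\ge3$ and allow any $D\geq1$. Let $\hat\theta_{-n}(\lambda)$ minimize $\sum_{k\ne n}(\langle x_k,\theta\rangle-y_k)^2+\lambda\|\theta\|^2$. The leave-one-out residuals and the LOOCV loss are
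$$r_n(\lambda)=y_n-\langle x_n,\hat\theta_{-n}(\lambda)\rangle,\qquad \mathcal L(\lambda)=\sum_{n=1}^N r_n(\lambda)^2 .$$

Write $G=XX^T$ and $R(\lambda)=(G+\lambda I)^{-1}$, and let $\Phi$ be the diagonal matrix with entries $\phi_n=1/R_{nn}$. The standard shortcut formula [Golub et al., 1979] reads
$$r(\lambda)=A(\lambda)Y,\qquad A=\Phi R. \tag{1}$$
Only $G$ enters (1), so the case $D\ge N$ includes kernel ridge regression.

Set $m=\min(D,N-1)$ and $M=Nm$. Let $G_{-n}$ be $G$ without row and column $n$, and define
$$P(\lambda)=\frac{\det(G+\lambda I)}{\lambda^{N-1-m}},\qquad p_n(\lambda)=\frac{\det(G_{-n}+\lambda I)}{\lambda^{N-1-m}},\qquad Q=\prod_{n=1}^N p_n .$$
These are monic polynomials of degrees $m+1$, $m$ and $M$, with real nonpositive roots. The poles of $R$ are simple and are roots of $P$, so $q=PRY$ is a vector of polynomials of degree at most $m$. By Cramer's rule,
$$\phi_n=P/p_n,\qquad r_n=q_n/p_n. \tag{2}$$
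Thus $\mathcal L$ is a ratio of polynomials of degree at most $2M$.

**Definition 1.** Two datasets of the same size are *equivalent* if they have the form $(X,Y)$ and $(\Sigma XV,\Sigma Y)$, where $\Sigma$ is a signed permutation matrix and $V$ is orthogonal.

The second dataset has residual vector $\Sigma r$, so equivalent datasets have the same loss. We also treat data that are centered before cross-validation, as in Stephenson et al. [2021].

**Condition 1.** $X^T\mathbf 1=0$ and $Y^T\mathbf 1=0$, where $\mathbf 1$ is the all-ones vector.

## 3 The LOOCV loss determines the data

Our one assumption on the design rules out ties among eigenvalues.

**Assumption 1.** No two of $P,p_1,\dots,p_N$ have a common root.

This assumption fails when two rows of $X$ coincide, but it holds for continuous covariates. The following is proved in Appendix A.

**Proposition 1.** If $X$ has a density, Assumption 1 holds almost surely. It also holds almost surely after the columns of $X$ are centered and scaled to unit variance.

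Some responses, such as $Y=0$, reveal nothing. We call a subset of a vector space *negligible* if it lies in the union of the zero sets of finitely many nonzero quadratic forms on that space. A negligible set has measure zero.

**Theorem 1.** Let $X$ satisfy Assumption 1.

(a) For all $Y$ outside a negligible subset of $\mathbb R^N$, every dataset of the same size with the same loss $\mathcal L$ is equivalent to $(X,Y)$.

(b) If $X^T\mathbf 1=0$ and $N\ge15$, the same holds for all $Y$ outside a negligible subset of $\mathbf 1^\perp$. If the second dataset also satisfies Condition 1, then $\Sigma$ or $-\Sigma$ is a permutation matrix.

The second dataset need not satisfy Assumption 1.

*Proof sketch.* Each $r_n$ has $m$ poles. The loss displays all $M$ of them, but does not say which belong together. Any way of grouping them, with a choice of signs, forces the residuals to equal $\tilde A(\lambda)Y$ for a rational matrix $\tilde A$. If a grouping fits a non-negligible set of responses, then $\tilde AA^{-1}$ is orthogonal for all real $\lambda$. It can have only real poles, so it is constant, and the grouping is the true one. Linear algebra then recovers $G$ from the residuals. The full proof is in Appendix B. ∎

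Replacing $(X,Y)$ by $(\sqrt\beta X,\sqrt\alpha Y)$ changes $\mathcal L(\lambda)$ into $\alpha\mathcal L(\lambda/\beta)$. Theorem 1 therefore shows that, for the shape of the curve, the list in Proposition 2 of Stephenson et al. [2021] is complete.

**Corollary 1.** Take $(X,Y)$ as in Theorem 1(b), and let $\alpha,\beta>0$. A centered dataset of the same size has loss $\alpha\mathcal L(\lambda/\beta)$ if and only if, after its rows are reordered, it equals $(\sqrt\beta XV,\pm\sqrt\alpha Y)$ for an orthogonal $V$.

## 4 Can the data be recovered efficiently?

The proof of Theorem 1 considers exponentially many groupings. For data recorded to finitely many decimal places, we can avoid this search. After a change of units, the entries of $X$ and $Y$ are integers of absolute value at most $2^B$. Write $b=B+\log_2(ND)$.

**Assumption 2.** $X$ has integer entries, and each $p_n$ is irreducible over $\mathbb Q$.

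**Definition 2.** $Y$ is *regular* if each $r_n$ has a pole at every root of $p_n$, and $Y$ is orthogonal to no eigenvector of $G$ with positive eigenvalue.

Under Assumption 1, regularity excludes at most $M+m+1$ hyperplanes (Lemma 1). To see that Assumption 2 is also mild, we perturb arbitrary data in the manner of smoothed analysis. We call a dataset *$H$-smoothed* if it is a fixed integer dataset plus independent noise, uniform on $\{1,\dots,H\}$, in every entry.

**Theorem 2.** There is an absolute constant $C$ for which the following hold.

(a) Take Assumptions 1 and 2, and let $Y\in\mathbb Z^N$ be regular. Given $N,D,B$ and the values $\mathcal L(1),\dots,\mathcal L(4M+1)$ to within $2^{-CMb}$, a deterministic algorithm returns $(\Sigma G\Sigma^T,\Sigma Y)$ for some signed permutation $\Sigma$. It runs in time polynomial in $N,D,B$.

(b) If $0<\delta<1$ and $H\ge(ND/\delta)^C$, an $H$-smoothed dataset meets the hypotheses of (a) with probability at least $1-\delta$.

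*Proof sketch.* The denominator of $\mathcal L$ is $\prod_np_n^2$, so factoring it over $\mathbb Q$ separates the data points. Part (b) follows from a sieve over small primes. The full proof is in Appendix C. ∎

Factoring the returned Gram matrix gives the covariates up to equivalence. Note that (b) needs only $O(\log(ND/\delta))$ random bits per entry.

## 5 One local optimum is enough

A tuning routine may report only the penalty $\hat\lambda$ at which it stopped and the loss $\mathcal L(\hat\lambda)$. Stephenson et al. [2021] show that $\hat\lambda$ can be one of several local optima. For typical integer data, any one of them determines all the others.

**Theorem 3.** Let $N\ge5$, and take Assumptions 1 and 2. For all but a fraction $O_X(H^{-1/2}\log H)$ of the integer vectors $Y\in[-H,H]^N$, the following hold.

(a) All stationary points of $\mathcal L$ in $(0,\infty)$ are roots of one irreducible rational polynomial of degree at least $3M-3m-1$.

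(b) Given $N,D,B$, and polynomially many digits of $\hat\lambda$ and $\mathcal L(\hat\lambda)$ for any one stationary point $\hat\lambda\in(0,\infty)$, a deterministic polynomial-time algorithm returns $\mathcal L$ and $(\Sigma G\Sigma^T,\Sigma Y)$ for some signed permutation $\Sigma$.

*Proof sketch.* The numerator of $\mathcal L'$ is a quadratic form in $Y$ of rank at least three, so Hilbert's irreducibility theorem gives (a). The pair $(\hat\lambda,\mathcal L(\hat\lambda))$ then fixes the value and slope of $\mathcal L$ at every algebraic conjugate of $\hat\lambda$. That gives more than $4M$ interpolation conditions. The full proof is in Appendix D. ∎

## 6 Reconstruction in practice

We now examine what the theorems demand of an observer. Both propositions in this section are proved in Appendix E.

**How many values of $\mathcal L$ are needed?** With $\rho=\min(N,D)$, the pairs $(G,Y)$ form a set of dimension $\nu=N+N\rho-\binom\rho2$.

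**Proposition 2.** In Theorem 1, it suffices that the two losses agree at any $4M+1$ distinct positive penalties. For each $(X,Y)$ covered by that theorem, almost every choice of $\nu+1$ penalties also suffices. For any $\nu-1$ penalties, almost every dataset shares its loss values with infinitely many inequivalent datasets.

**How many digits are needed?** Theorem 2 reads $O(Mb)$ bits of each value. No method can work at fixed precision, even if it sees a continuum of values.

**Proposition 3.** Consider $H$-smoothed data with $H\ge(2N)^8$ and entries bounded by $2^B$. Suppose a procedure sees $\mathcal L$ on $[1,\infty)$ up to an adversarial error of $2^{-k}$, where $k\geq0$, and finds $G$ up to signed permutation with probability at least $1/2$. Then $b(b+k)^2\ge cM\log H$ for an absolute constant $c>0$.

When $b=O(\log H)$, this gives $k+b=\Omega(\sqrt M)$. In particular, a plotted curve does not permit exact recovery of a large dataset.

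**Can Assumption 1 be dropped?** Suppose the spectrum is exactly flat, with $X^TX=I$. Then (1) becomes
$$r_n(\lambda)=y_n-\frac{(GY)_n-G_{nn}y_n}{\lambda+1-G_{nn}} .$$
Here $\mathcal L$ depends on only $3N$ numbers, whereas the pairs $(G,Y)$ have dimension $D(N-D)+N$. Recovery is therefore impossible in general once $D(N-D)>2N$. Whitening does not hide the responses, however. If the $G_{nn}$ are distinct and the numerators above are nonzero, the principal part of $\mathcal L$ at $G_{nn}-1$ gives $|y_n|$.

## 7 Discussion

We have shown that the LOOCV loss of ridge regression is, for almost all data, a complete invariant of the dataset up to equivalence. Leaving out single points is essential, since $K$-fold cross-validation is unchanged by any orthogonal mixing of the observations within a fold. Several questions remain.

**The right precision.** Up to logarithmic factors, our bounds leave a gap between $\sqrt M$ and $M$ bits. They also say nothing about partial recovery at low precision.

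**The penalty alone.** Theorem 3 uses both $\hat\lambda$ and $\mathcal L(\hat\lambda)$. We do not know whether $\hat\lambda$ alone determines typical integer data up to equivalence and the scale of $Y$.

**Other preprocessing.** Theorem 1 covers standardized data when $N\geq15$, but we prove the probability bounds in Theorems 2 and 3 only for raw integer data. We have not treated an intercept that is refitted after each deletion.

## A Proof of Proposition 1

The resultants of pairs among $P,p_1,\dots,p_N$ are polynomials in $X$. We show that each is nonzero at some standardized matrix. By symmetry, it suffices to treat $(P,p_1)$ and $(p_1,p_2)$.

Let the columns of $U\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Since $UU^T=I-\mathbf 1\mathbf 1^T/N$, its first two rows are $v+w$ and $v-w$ for nonzero orthogonal vectors $v,w$. Change the basis so that $w$ is supported on its first two coordinates, $v_1w_1\ne0$, and $v+w$ has no zero coordinate. With $\gamma=4v_1w_1$, the differences $U_{1d}^2-U_{2d}^2$ are then $\gamma,-\gamma,0,\dots,0$.

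Take $G=U\operatorname{diag}(s)U^T$, where $s_1>\dots>s_m>0$ and any remaining $s_d$ are zero. Then
$$R_{11}=\frac1{N\lambda}+\sum_d\frac{U_{1d}^2}{\lambda+s_d},\qquad R_{11}-R_{22}=\frac{\gamma(s_2-s_1)}{(\lambda+s_1)(\lambda+s_2)} .$$
The first function is $p_1/P$ and has $m+1$ poles, so $p_1$ and $P$ are coprime. The second is $(p_1-p_2)/P$ and has no zero, so $p_1$ and $p_2$ are coprime.

We have $G=XX^T$ for a centered $X\in\mathbb R^{N\times D}$. Every symmetric matrix is orthogonally similar to one with constant diagonal, so we can rotate and rescale $X$ to have unit-variance columns. Coprimality is unaffected.

Each resultant is thus a nonzero polynomial, which proves the first claim. Standardization is real-analytic on the connected set of matrices with no constant column, and it fixes standardized matrices. Its composition with each resultant is therefore a nonzero analytic function, which vanishes only on a null set. ∎

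## B Proof of Theorem 1

We first record some consequences of Assumption 1.

**Lemma 1.** Take Assumption 1. Then $Q$ has $M$ distinct roots. The matrix $G$ has $m$ or $m+1$ positive eigenvalues; they are simple, and their eigenvectors have no zero entry. The non-regular $Y$ lie in at most $M+m+1$ hyperplanes. If $X^T\mathbf 1=0$, none of these hyperplanes is $\mathbf 1^\perp$.

*Proof.* By the spectral theorem, $R_{nn}=p_n/P$ has only simple poles, with positive residues. This fraction is in lowest terms, so $P$ has $m+1$ simple roots, and each is a pole of every $R_{nn}$. The claims about $G$ follow. Also, $p_n$ has a root between each two consecutive roots of $P$. Its $m$ roots are therefore simple, and the claim about $Q$ follows.

For a root $\tau$ of $Q$, let $n(\tau)$ be the index $n$ with $p_n(\tau)=0$. Expand
$$r_{n(\tau)}(\lambda)=\frac{c_\tau(Y)}{\lambda-\tau}+d_\tau(Y)+O(\lambda-\tau). \tag{3}$$
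By (1), $c_\tau$ and $d_\tau$ are linear in $Y$, and $c_\tau(Y)$ is a nonzero multiple of $\langle R(\tau)e_{n(\tau)},Y\rangle$. Since $R(\tau)$ is invertible, $\{c_\tau=0\}$ is a hyperplane. The eigenvectors contribute at most $m+1$ more.

If $G\mathbf 1=0$, those eigenvectors lie in $\mathbf 1^\perp$. Moreover, $R(\tau)e_n$ is not parallel to $\mathbf 1$, because $(G+\tau I)\mathbf 1=\tau\mathbf 1$. ∎

The next lemma recovers the data from the separate residuals. It adapts an idea from spectral graph reconstruction [Godsil and McKay, 1981]. In particular, Liu and Siemons [2019] recover an adjacency matrix from a Krylov matrix of rank at least $N-1$. Write $P=\sum_k\pi_k\lambda^k$ and $q=\sum_kq^{(k)}\lambda^k$, and let $K$ have columns $q^{(1)},\dots,q^{(m)}$.

**Lemma 2.** For any dataset, $p_1,\dots,p_N$ and $q$ determine $Y$ and $K^TGK$. If $K^TGK$ is invertible, they also determine $G$. It is invertible if Assumption 1 holds and $Y$ is regular.

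*Proof.* Differentiating $\det(G+\lambda I)$ gives
$$\sum_np_n=\sum_{k\ge1}(k+N-1-m)\,\pi_k\lambda^{k-1}.$$
This determines $\pi_1,\dots,\pi_m$, and in particular $\operatorname{tr}G=\pi_m$. Comparing coefficients in $(G+\lambda I)q=PY$ gives
$$q^{(m)}=Y,\qquad Gq^{(k)}=\pi_kY-q^{(k-1)}\quad(1\le k\le m). \tag{4}$$
So $Y$ and $GK$ are determined.

Suppose $K^TGK$ is invertible, and let $G_0=GK(K^TGK)^{-1}(GK)^T$ be the Nyström approximation of $G$. We claim that
$$G=G_0+(\pi_m-\operatorname{tr}G_0)\big(I-K(K^TK)^{-1}K^T\big). \tag{5}$$
If $m=D$, then $X^TK$ is square and invertible, so $G_0=G$. Otherwise $m=N-1$. The symmetric matrix $G-G_0$ annihilates the $N-1$ independent columns of $K$, so it is a multiple of the rank-one projection in (5). Taking traces gives the multiple.

Finally, (4) shows that $q^{(m-j)}=h_j(G)Y$ for a polynomial $h_j$ of degree exactly $j$. If $K^TGK$ is singular, then $Gh(G)Y=0$ for some nonzero $h$ of degree below $m$. For regular $Y$, this $h$ must vanish at every positive eigenvalue of $G$, which contradicts Lemma 1. ∎

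**Proof of Theorem 1.** Let $\mathcal Y=\mathbb R^N$ in (a) and $\mathcal Y=\mathbf 1^\perp$ in (b). By Lemma 1 we may assume $Y$ is regular. Suppose a second dataset, with residuals $\tilde r_i$, has the same loss.

*Step 1: there are finitely many candidates for $\tilde r$.* By (3), $\mathcal L$ has a pole at each of the $M$ roots $\tau$ of $Q$, with principal part
$$\frac{c_\tau^2}{(\lambda-\tau)^2}+\frac{2c_\tau d_\tau}{\lambda-\tau}. \tag{6}$$
By (2), each $\tilde r_i$ is finite at infinity and has at most $m$ poles, counted with multiplicity. Since $M=Nm$, the pole sets $T_1,\dots,T_N$ of the $\tilde r_i$ partition the roots of $Q$ into sets of size $m$, and all these poles are simple.

By (6), the residue and constant term of $\tilde r_i$ at $\tau\in T_i$ are $\sigma_\tau c_\tau$ and $\sigma_\tau d_\tau$ for some sign $\sigma_\tau$. With $\tau_i=\min T_i$, it follows that
$$\tilde r_i(\lambda)=\sum_{\tau\in T_i}\frac{\sigma_\tau c_\tau(Y)}{\lambda-\tau}+\sigma_{\tau_i}d_{\tau_i}(Y)-\sum_{\tau\in T_i\setminus\{\tau_i\}}\frac{\sigma_\tau c_\tau(Y)}{\tau_i-\tau}. \tag{7}$$
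The right side is linear in $Y$. Thus $\tilde r=\tilde A(\lambda)Y$, where the real rational matrix $\tilde A$ depends only on $X$, the partition and the signs.

For each of these finitely many matrices $\tilde A$, consider the identity
$$\|\tilde A(\lambda)z\|^2=\|A(\lambda)z\|^2\quad\text{for all }z\in\mathcal Y\text{ and }\lambda>0. \tag{8}$$
If it fails, choose a $\lambda$ at which the two sides differ by a nonzero quadratic form on $\mathcal Y$, and discard the zeros of that form. The discarded set is negligible and depends only on $X$. For any remaining $Y$, the matrix $\tilde A$ of the second dataset satisfies (8).

*Step 2: $\tilde r=\Gamma r$ for a rational matrix $\Gamma$ that has only real poles and satisfies $\Gamma^T\Gamma=I$.* In case (a), identity (8) says $\tilde A^T\tilde A=A^TA$. We take
$$\Gamma=\tilde AA^{-1}=\tilde A\,(G+\lambda I)\,\Phi^{-1}.$$
Its poles lie among the roots of $Q$ and $P$, which are real.

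Now consider (b). If $m=1$, then (7) says $\tilde r_i=\sigma_{\tau_i}r_{n(\tau_i)}$, and the claim is immediate. So let $m\ge2$.

For $z\in\mathbf 1^\perp$ and $\tau\in T_i$, let $\tilde d_\tau(z)$ be the constant term of $(\tilde Az)_i$ at $\tau$. Comparing principal parts in (8) gives $c_\tau(z)\big(\tilde d_\tau(z)-\sigma_\tau d_\tau(z)\big)=0$. The first linear factor is not identically zero on $\mathbf 1^\perp$, so the second is. Hence
$$(\tilde Az)_i=\sigma_\tau(Az)_{n(\tau)}+O(\lambda-\tau). \tag{9}$$

Since $m<N$, we can choose an index $k(i)$ such that $p_{k(i)}$ has no root in $T_i$. Define a matrix $F$ by
$$F_{in}=e_i^T\tilde A\,(G+\lambda I)(e_n-e_{k(i)}).$$
The matrix $G$ preserves $\mathbf 1^\perp$, so by linearity (9) applies to $z=(G+\lambda I)(e_n-e_{k(i)})$. For this vector, $Az=\phi_ne_n-\phi_{k(i)}e_{k(i)}$.

Let $t_{in}$ be the number of roots of $p_n$ in $T_i$. By (9), $F_{in}$ has simple poles at these roots and vanishes at the other $m-t_{in}$ points of $T_i$. It has no other finite pole and is $O(\lambda)$ at infinity, so its numerator has degree at most $t_{in}+1$. Thus $F_{in}\ne0$ forces $m-t_{in}\le t_{in}+1$. As $m\geq2$, this implies $t_{in}\ge m/3$. The array $(t_{in})$ has all row and column sums equal to $m$. So $F$ has at most three nonzero entries in each row and column.

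For $u\in\mathbf 1^\perp$ we have $Fu=\tilde A(G+\lambda I)u$, and (8) gives $\|Fu\|^2=\|\Phi u\|^2$. Put $\Omega=F^TF-\Phi^2$. Taking $u=e_n-e_k$ gives
$$\Omega_{nn}+\Omega_{kk}=2\Omega_{nk}. \tag{10}$$
Each row of $\Omega$ has at most six nonzero off-diagonal entries. Since $N\ge15$, each $n$ belongs to a triple of distinct indices $n,k,l$ with $\Omega_{nk}=\Omega_{nl}=\Omega_{kl}=0$. Applying (10) to the three pairs gives $\Omega_{nn}=0$, and then (10) gives $\Omega=0$.

So $\Gamma=F\Phi^{-1}$ satisfies $\Gamma^T\Gamma=I$ and has only real poles. Since $RY\in\mathbf 1^\perp$, we have $\Gamma r=FRY=\tilde AY=\tilde r$.

*Step 3: $\Gamma$ is a signed permutation.* The entries of $\Gamma$ are bounded by one on the real line, so they have no real poles either. They are therefore bounded polynomials, and hence constants. Now $\tilde r_i=\sum_n\Gamma_{in}r_n$ has $m$ poles for each nonzero $\Gamma_{in}$. Each row of the orthogonal matrix $\Gamma$ thus has exactly one nonzero entry.

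*Step 4: conclusion.* Apply $\Gamma^T$ to the rows of the second dataset. Its residuals become $r$. Each $r_n$ has $m$ poles, so by (2) both datasets now have the same $p_n$ and $q$. By Lemma 2 they have the same $G$ and $Y$. Matrices of the same shape with the same Gram matrix $G$ differ by an orthogonal right factor, so the datasets are equivalent, with $\Sigma=\Gamma$.

For the last claim in (b), also discard the hyperplanes $\{\epsilon^TY=0\}$ for sign vectors $\epsilon\ne\pm\mathbf 1$. If $\Sigma Y$ is centered, it then follows that $\Sigma^T\mathbf 1=\pm\mathbf 1$. ∎

## C Proof of Theorem 2

**Proof of (a).** Polynomials over $\mathbb Q$ can be factored in deterministic polynomial time [Lenstra et al., 1982]. So can polynomials over a number field whose defining polynomial is part of the input [Lenstra, 1983]. The algorithm has four steps, each taking polynomial time.

1. By (4), $q$ has integer coefficients. So $\mathcal L(j)$ is rational with denominator at most $Q(j)^2\le(j+ND4^B)^{2M}=2^{O(Mb)}$. Recover each value exactly by continued fractions. Then recover $\mathcal L$ by rational interpolation at the $4M+1$ points.
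2. By (6), the reduced denominator of $\mathcal L$ is $Q^2$. Factor it to obtain $p_1,\dots,p_N$ in some order.
3. Compute the partial fractions $\mathcal L=\text{const}+\sum_na_n/p_n^2$ with $\deg a_n<2m$. Then $a_n\equiv q_n^2\pmod{p_n^2}$. Since $p_n$ is irreducible and does not divide $q_n$, the only square roots of $a_n$ modulo $p_n^2$ are $\pm q_n$. Find a square root $z$ of $a_n$ in the field $\mathbb Q[\lambda]/(p_n)$, and lift it to $z+(a_n-z^2)/(2z)$ modulo $p_n^2$. As $\deg q_n<2m$, the result is $\pm q_n$.
4. Whatever order and signs were chosen, these polynomials belong to $(\Sigma X,\Sigma Y)$ for some $\Sigma$. Apply (4) and (5). ∎

For (b) we need a count over finite fields, which uses the classical trace-form construction of symmetric matrices.

**Lemma 3.** Let $k\ge m\ge2$, let $\ell\ge4m$ be prime, and let $Z$ be uniform on $\mathbb F_\ell^{k\times m}$. Then $Z^TZ$ has irreducible characteristic polynomial with probability at least $1/(32m)$.

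*Proof.* There are $S=\ell^{m(m+1)/2}$ symmetric matrices. The nonsingular ones form two congruence classes, according to whether the determinant is a square. The law of $Z^TZ$ is invariant under congruence, so it is uniform within each class. By the Schwartz–Zippel lemma, $Z^TZ$ is nonsingular with probability at least $1-2m/\ell\ge1/2$. It therefore suffices to find $S/(16m)$ matrices with irreducible characteristic polynomial in each class.

Let $\alpha$ generate the field $\mathbb F_{\ell^m}$ over $\mathbb F_\ell$. The discriminant of the form $(x,y)\mapsto\operatorname{Tr}(\beta xy)$ is a fixed nonzero multiple of the norm of $\beta$. The norm is surjective, so for some $\beta$ this form has an orthonormal basis. In that basis, multiplication by $\alpha$ is a symmetric matrix. Its characteristic polynomial is the minimal polynomial of $\alpha$, and its determinant is the norm of $\alpha$.

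The matrices that commute with it form a field of symmetric matrices, so the only orthogonal ones are $\pm I$. Its orbit under conjugation by the orthogonal group $O_m$ therefore has size $|O_m|/2$. The orbit–stabilizer theorem for congruence gives $|O_m|\ge|GL_m|/S\ge\ell^{m^2}/(2S)$.

Since $\ell\geq11$, at least $(\ell^m-1)/2-2\ell^{m/2}\ge\ell^m/4$ generators have norm in a given square class. They give at least $\ell^m/(4m)$ distinct polynomials. Each class thus contains at least $\ell^{m+m^2}/(16mS)=S/(16m)$ suitable matrices. ∎

**Proof of (b).** Assumption 1 involves at most $N^2$ resultants. Each is a nonzero polynomial in $X$ by Appendix A, and has degree at most $2m(m+1)$. A hyperplane contains $Y$ with probability at most $1/H$. By Schwartz–Zippel and Lemma 1, Assumption 1 or regularity therefore fails with probability at most
$$\big(2N^2m(m+1)+M+m+1\big)/H\le\delta/2.$$

Assumption 2 is automatic if $m=1$. For $m\ge2$ we use Turán's second-moment sieve. Fix $n$. Then $p_n=\det(\lambda I+Z^TZ)$, where $Z$ is $X$ without row $n$, transposed if necessary to have $m$ columns.

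Let $\ell_1<\dots<\ell_J$ be the first $J=\lceil128mN/\delta\rceil$ primes above $4m$, and let $I_j$ indicate that $p_n$ is irreducible modulo $\ell_j$. If $Z$ were uniform modulo $\ell_i\ell_j$ for $i\neq j$, then $I_i$ and $I_j$ would be independent, with means $\mu_i,\mu_j\ge1/(32m)$ by Lemma 3. Its actual law is within $\varepsilon=ND\ell_J^2/H$ of uniform in total variation. With $\mu=\sum_j\mu_j$, we obtain
$$\mathbb E\Big(\sum_jI_j-\mu\Big)^2\le\mu+2J^2\varepsilon .$$
If the monic polynomial $p_n$ is reducible over $\mathbb Q$, every $I_j$ is zero. By Markov's inequality, this has probability at most $32m/J+2(32m)^2\varepsilon$. Since $\ell_J$ is polynomial in $ND/\delta$, the bound is at most $\delta/(2N)$ when $C$ is large. A union bound over $n$ finishes the proof. ∎

## D Proof of Theorem 3

We use two published results.

- **Hilbert irreducibility** [Cohen, 1981; Serre, 1992, §§3.3–3.4]. Let $f\in\mathbb Q[\lambda,y_1,\dots,y_N]$ be irreducible, with positive degree in $\lambda$. Then $f(\cdot,Y)$ is irreducible of the same degree for all but $O_f(H^{N-1/2}\log H)$ integer vectors $Y\in[-H,H]^N$.
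- **Minimal polynomials** [Kannan et al., 1988]. Given bounds on the degree and logarithmic height of an algebraic number, its minimal polynomial can be computed from its digits. The time and the number of digits are polynomial in those bounds.

Put $W=Q^3(A^TA)'$, so that $Q^3\mathcal L'=Y^TWY$. The entries of $W$ lie in $\mathbb Q[\lambda]$. Let $g$ be their greatest common divisor, and put $f(\lambda,Y)=Y^TWY/g$.

**Lemma 4.** The polynomial $g$ has no positive root. The polynomial $f$ is irreducible in $\mathbb Q[\lambda,Y]$ and has degree at least $3M-3m-1$ in $\lambda$.

*Proof.* Since $A^TA=R\Phi^2R$ and $R'=-R^2$, we have
$$(G+\lambda I)W(G+\lambda I)=Q^3E,\qquad E=2\Phi\Phi'-R\Phi^2-\Phi^2R .$$
By Lemma 1, $G$ is not diagonal, so $R(\lambda)$ is not diagonal for any $\lambda>0$. For $n\ne k$ we have $E_{nk}=-R_{nk}(\phi_n^2+\phi_k^2)$. Thus $W(\lambda)\ne0$ for $\lambda>0$, which proves the first claim.

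At infinity, $(A^TA)'=2(G-\operatorname{diag}G)/\lambda^2+O(\lambda^{-3})$, so $W$ has degree $3M-2$. For regular $Y$, (6) shows that $\mathcal L'$ has a triple pole at every root of $Q$. Hence $g$ is coprime to $Q$. Next,
$$E_{11}=2\phi_1(\phi_1'-1)=2Ph/p_1^3,\qquad h=p_1^2(\phi_1'-1).$$
The polynomial $h$ is nonzero because $\phi_1$ has a pole. It has degree at most $2m-2$ because $\phi_1'-1=O(\lambda^{-2})$. Since $g$ divides $Q^3E_{11}$, it divides $Ph$. So $\deg g\le3m-1$, which gives the degree bound.

Let $s$ be a positive eigenvalue of $G$ with unit eigenvector $u$, and put $\Delta=\operatorname{diag}(u_n^{-4})$. As $\varepsilon=\lambda+s\to0$, we have $R=uu^T/\varepsilon+O(1)$ and $\phi_n=\varepsilon/u_n^2+O(\varepsilon^2)$. Therefore
$$E/\varepsilon\to2\Delta-uu^T\Delta-\Delta uu^T .$$
The limit has rank at least $N-2\ge3$, so $W$ has rank at least three over $\mathbb Q(\lambda)$.

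Any factor of $f$ is homogeneous in $Y$. Two factors linear in $Y$ would force rank at most two. A factor free of $Y$ divides every entry of $W/g$, and so is constant. Hence $f$ is irreducible. ∎

**Proof of Theorem 3.** Discard the $O_X(H^{N-1})$ non-regular $Y$, and the exceptions to Hilbert irreducibility for $f$. By Lemma 4, every positive stationary point is a root of $w=f(\cdot,Y)$. This proves (a). Since $N\ge5$, it also gives $\deg w>2M$.

For (b), put $\beta=\mathcal L(\hat\lambda)$ and $\Lambda=Q^2\mathcal L\in\mathbb Z[\lambda]$. Scale $w$ to be a primitive integer polynomial. It divides $Q^3\mathcal L'$, so its coefficients have polynomial bit length. The number $\beta$ is a root of the nonzero polynomial $\operatorname{Res}_\lambda(w,tQ^2-\Lambda)\in\mathbb Z[t]$, which also has polynomial size. We can therefore compute the minimal polynomials of $\hat\lambda$ and $\beta$ from their digits.

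Factor the minimal polynomial of $\beta$ over $\mathbb Q(\hat\lambda)$. One factor is $t-\beta$. Polynomially many digits separate the roots, so we can identify this factor numerically. We obtain $h\in\mathbb Q[\lambda]$ with $h(\hat\lambda)=\beta$. Replace $h$ by $h-wz$, where $z\equiv h'/w'\pmod w$, so that $h'(\hat\lambda)=0$ as well.

Now $\mathcal L-h$ has rational coefficients and vanishes to second order at $\hat\lambda$. Hence $\Lambda\equiv hQ^2\pmod{w^2}$. By linear algebra, find any nonzero pair of polynomials $a_1,a_2$ of degree at most $2M$ with $a_1\equiv ha_2\pmod{w^2}$. Such a pair exists, since $(\Lambda,Q^2)$ is one.

Then $w^2$ divides $a_1Q^2-a_2\Lambda$, whose degree is at most $4M<\deg w^2$. So this polynomial is zero, and $\mathcal L=a_1/a_2$. Steps 2–4 of Appendix C now return the data. ∎

## E Proofs of Propositions 2 and 3

**Proof of Proposition 2.** By (2), two different losses agree at no more than $4M$ positive penalties. This proves the first claim.

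The second uses a dimension count of the kind in Sontag [2002]. The pairs $(\tilde G,\tilde Y)$ form a semialgebraic set $\mathcal S$ of dimension $\nu$. Consider the tuples $(\tilde G,\tilde Y,\lambda_1,\dots,\lambda_{\nu+1})$ whose loss differs from $\mathcal L$ but agrees with it at every $\lambda_j$. This semialgebraic set has finite fibers over $\mathcal S$, so its dimension is at most $\nu$. Its projection to $\mathbb R^{\nu+1}$ is therefore null.

Evaluation at $\nu-1$ penalties is a semialgebraic map $\mathcal S\to\mathbb R^{\nu-1}$, so the union of its finite fibers has dimension at most $\nu-1$. The corresponding datasets form a null set, because $(X,Y)\mapsto(G,Y)$ is a submersion onto a manifold of dimension $\nu$ where $X$ has full rank. Equivalence classes in $\mathcal S$ are finite, so the last claim follows. ∎

**Proof of Proposition 3.** Put $\kappa=ND4^B$. Suppose $\operatorname{Re}\lambda\ge1/2$ or $|\lambda|\ge2\kappa$. Then $\|(X_{-n}^TX_{-n}+\lambda I)^{-1}\|\le2$, where $X_{-n}$ omits row $n$. Hence $|\mathcal L(\lambda)|\le N\kappa(1+2\kappa)^2=2^{O(b)}$.

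Cover $[1,4\kappa]$ by $O(b)$ intervals $[2^j,2^{j+1}]$. The bound holds on the disc of radius $2^j$ about each midpoint, and the interval lies in the concentric disc of half that radius. The same is true of $[4\kappa,\infty]$ in the variable $1/\lambda$. By Cauchy's estimates, $O(b+k)$ normalized Taylor coefficients with $O(b+k)$ bits each specify $\mathcal L$ on each piece to within $2^{-k}$. The adversary can therefore always report one of $2^{O(b(b+k)^2)}$ fixed functions. After we condition on its internal randomness, the procedure has at most that many outputs.

Put $t=\lceil m/2\rceil$, so that $t\le D$ and $t(N-t)\ge M/4$. The first $t$ rows of $X$ are linearly dependent with probability at most $t/H\le1/4$. If they are independent, prescribing $G$ confines each other row to an affine subspace of codimension $t$. Each row meets this constraint with probability at most $H^{-t}$, independently of the others.

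There are $2^NN!\le H^{M/8}$ signed permutations. The success probability is thus at most
$$\tfrac14+2^{O(b(b+k)^2)}H^{-M/8}.$$
If this is at least $1/2$, then $b(b+k)^2\ge cM\log H$. ∎
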